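\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}[1]{\|#1\|_{\mathcal F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\bL}{{\bar\Lambda}}

\title{Local Minima of the Gromov-Wasserstein Problem between Gaussians of Large Stable Rank are Nearly Global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Gromov-Wasserstein problem is not convex, and it is usually solved by local methods. We study its local minimizers, for the weak topology on transport plans, when the ground cost is the squared Euclidean distance and the marginals are Gaussian. We show that the cost of every local minimizer matches the closed-form lower bound of Delon, Desolneux and Salmona, up to a normalized error which vanishes as the stable ranks of both covariance matrices grow. If the condition numbers are bounded and the smaller dimension $n$ is large enough, every local minimizer is optimal up to a factor $1+O(n^{-1/2})$. If moreover the two measures differ by a similarity, every local minimizer is global. These statements fail for plans which are only stationary, and for non-Gaussian measures with the same covariances.
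\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by solving a linear program, but it requires a cost between the points of their supports. The Gromov-Wasserstein (GW) distance of M\'emoli \cite{memoli} only uses distances within each support, and therefore applies to measures on different spaces. For $\mu$ on $\R^m$ and $\nu$ on $\R^n$, its quadratic version is
\begin{equation}\label{eq:GW}\tag{GW}
GW_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}J(\pi),\qquad
J(\pi)=\iint\big(|x-x'|^2-|y-y'|^2\big)^2\,d\pi(x,y)\,d\pi(x',y'),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of plans with marginals $\mu$ and $\nu$.

The price of this flexibility is the loss of convexity. The functional $J$ is concave on $\Pi(\mu,\nu)$, and the discrete GW problem with general costs is NP-hard \cite{breitung,soh}. Global solvers exist for point clouds of low dimension \cite{ryner}, and a strong enough entropic regularization leads to a convex problem \cite{rioux}. The usual algorithms \cite{peyre,vayer}, however, perform a local search. It is thus important to know for which measures a locally optimal plan can be trusted.

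This question is already present in the study of Gaussian measures by Delon, Desolneux and Salmona \cite{DDS}. Let $\mu=\mathcal N(m_0,\Sigma_0)$ and $\nu=\mathcal N(m_1,\Sigma_1)$, and let $\lambda(\Sigma_i)$ be the eigenvalues of $\Sigma_i$ in decreasing order, completed by zeros. They proved that $LGW_2^2\le GW_2^2\le GGW_2^2$, where
\begin{align}
LGW_2^2&=4(\tr\Sigma_0-\tr\Sigma_1)^2+4\big(\F{\Sigma_0}-\F{\Sigma_1}\big)^2+4|\lambda(\Sigma_0)-\lambda(\Sigma_1)|^2,\tag{LGW}\\
GGW_2^2&=4(\tr\Sigma_0-\tr\Sigma_1)^2+8|\lambda(\Sigma_0)-\lambda(\Sigma_1)|^2.\tag{GGW}
\end{align}
The upper bound is the cost of the best Gaussian plan, which matches the principal axes linearly. In some of their experiments the solver returned a different plan, and they could not decide whether it had converged. They conjectured that the Gaussian plan is optimal. Huang, Sun and Yang \cite{HSY} have shown that this holds only for proportional spectra, and that optimal plans are induced by maps when $m>n$. Their results concern global minimizers. We know of no earlier bound on the cost of an arbitrary local minimizer.

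In this work, a \emph{local minimizer} is a plan which minimizes $J$ on some neighborhood, however small, for the weak topology of $\Pi(\mu,\nu)$. On this set, the weak topology is also that of the Wasserstein distance $W_2$. No regularity or symmetry of the plan is assumed. Let $r$ be the smaller of the two stable ranks $\F{\Sigma_i}^2/\op{\Sigma_i}^2$. We prove that every local minimizer $\pi$ satisfies
\begin{equation}\label{eq:intro1}
LGW_2\le GW_2\le\sqrt{J(\pi)}\le LGW_2+C\,r^{-1/4}\sqrt{\F{\Sigma_0}\F{\Sigma_1}},
\end{equation}
with a universal constant $C$. If both condition numbers are at most $\kappa$ and $m\ge n\ge n_0(\kappa)$, then
\begin{equation}\label{eq:intro2}
0\le J(\pi)-LGW_2^2\le\frac{C(\kappa)}{\sqrt n}\,\big(GGW_2^2-LGW_2^2\big).
\end{equation}
All the local minima thus lie at the bottom of the interval found in \cite{DDS}. Under the same assumptions, if $\nu$ is a rotated and rescaled copy of $\mu$, this interval is a point and there is no spurious local minimum at all.

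Results of this type are classical for principal component analysis and for trace functions on the orthogonal group \cite{baldi,brockett}, and we use Brockett's argument by plane rotations. Here, however, the variable is an arbitrary coupling, and $J$ depends on its co-moments of order $4$. This causes two difficulties. A rotation which improves the alignment of the axes may destroy the matching of the norms, so we correct it by a flow which preserves the Gaussian measure. Moreover, the terms of order $4$ could create an arbitrarily low barrier around a plan which leaves some directions unmatched. We exclude this with perturbations which preserve both norms exactly.

Section \ref{sec:2} puts the problem in a normalized form. We prove \eqref{eq:intro1} in Section \ref{sec:3} and \eqref{eq:intro2} in Section \ref{sec:4}. Section \ref{sec:5} discusses the assumptions. The technical lemmas are proved in Section \ref{sec:app}.

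\section*{Notations}
\begin{itemize}
\item $|x|$ is the Euclidean norm, $(e_i)$ the canonical basis, and $\|X\|_p=(\E|X|^p)^{1/p}$.
\item $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. $\F{\cdot}$ and $\op{\cdot}$ are the Frobenius and operator norms.
\item $\gamma_N$ is the standard Gaussian measure on $\R^N$.
\item For a square matrix $H$, $q_H(z)=z^THz-\tr H$.
\item $E$ is the $m\times n$ matrix with entries $E_{ii}=1$ for $i\le n$ and zeros elsewhere.
\item For sets of indices $\Lambda$ and $\Gamma$, $z_\Lambda$ is a subvector, $S_{\Lambda\Gamma}$ a submatrix, and $P_\Lambda$ the projection on the coordinates in $\Lambda$.
\item $C$ is a constant which may change from line to line. It is universal, except in Sections \ref{sec:4} and \ref{sec:proofdefect}, where it depends on $\kappa$ only.
\end{itemize}
Unless stated otherwise, $\mu$ and $\nu$ are Gaussian, $n\le m$, and $\Sigma_0,\Sigma_1$ are non-singular.

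\section{Reformulation of the problem}\label{sec:2}

We first rewrite the decomposition of \cite[Theorem 2.1]{DDS} in whitened variables. Fix orthogonal matrices $O_0$ and $O_1$, to be chosen below. The relations
\[
X=m_0+\Sigma_0^{1/2}O_0Z,\qquad Y=m_1+\Sigma_1^{1/2}O_1W
\]
identify $\Pi(\mu,\nu)$ homeomorphically with $\Pi(\gamma_m,\gamma_n)$. Set
\[
s_i=\F{\Sigma_i},\qquad S=O_0^T\Sigma_0O_0/s_0,\qquad T=O_1^T\Sigma_1O_1/s_1,
\]
\[
\alpha=\lambda(S),\qquad\beta=\lambda(T),\qquad\theta=|\alpha-\beta|,\qquad\eps=\max(\op S,\op T)=r^{-1/2}\le1.
\]
To a plan $\pi$, with $(Z,W)\sim\pi$, we associate $R=\E[ZW^T]$, which satisfies $\op R\le1$, and
\[
A=\tfrac12\E\big(q_S(Z)-q_T(W)\big)^2,\qquad B=2-2Q(R),\qquad D=A+B,
\]
where $Q(R)=\tr(SRTR^T)$ is a positive definite quadratic form.

\begin{prop}\label{prop:normal}
Let $J_0=4(\tr\Sigma_0-\tr\Sigma_1)^2+8(s_0-s_1)^2$. For every plan, $\theta^2\le B\le D\le6$ and
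\begin{equation}\label{eq:normal}
J(\pi)=J_0+4s_0s_1D,\qquad LGW_2^2=J_0+4s_0s_1\theta^2,\qquad GGW_2^2=J_0+8s_0s_1\theta^2.
\end{equation}
\end{prop}

\begin{proof}
We may suppose that the means vanish. Let $f=s_0q_S(Z)-s_1q_T(W)$, and denote an independent copy by primes. Then
\[
|X-X'|^2-|Y-Y'|^2=2(\tr\Sigma_0-\tr\Sigma_1)+f+f'-2\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big),
\]
and the four terms are orthogonal in $L^2$. We have $\E f^2=2(s_0-s_1)^2+2s_0s_1A$, and the last bracket has second moment $(s_0-s_1)^2+s_0s_1B$. This gives the first identity. The other two follow from $|s_0\alpha-s_1\beta|^2=(s_0-s_1)^2+s_0s_1\theta^2$.

Consider the matrices
\begin{equation}\label{eq:G}
G=RTR^T,\qquad G'=R^TSR.
\end{equation}
Since $R$ is a contraction, $0\le\lambda_i(G)\le\beta_i$ and $0\le\lambda_i(G')\le\alpha_i$. By von Neumann's trace inequality, $Q(R)=\langle S,G\rangle\le\langle\alpha,\beta\rangle$, that is, $B\ge\theta^2$. Finally $A\le4$ and $B\le2$.
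\end{proof}

Given a plan $\pi$, we use a singular value decomposition to choose $O_0$ and $O_1$ such that
\[
M:=SRT=E\operatorname{diag}(c_1,\dots,c_n),\qquad c_1\ge\dots\ge c_n\ge0.
\]
We keep these coordinates when $\pi$ is perturbed. The matrices $S$ and $T$ need not be diagonal. The \emph{defect} of the coordinate $i\le n$ is
\[
d_i=1-R_{ii}=\tfrac12\E(Z_i-W_i)^2.
\]
Writing $\bar T=ETE^T$ and using $Q(R)=\langle M,R\rangle$, we obtain by expansion
\begin{equation}\label{eq:B}
B=\F{S-\bar T}^2+2Q(E-R)+4\sum_ic_id_i\ \ge\ \F{S-\bar T}^2.
\end{equation}
The next lemma is the usual first-order condition, together with its equality case.

\begin{lemma}\label{lem:mix}
Let $\pi$ be a local minimizer and $\pi^*$ any plan, with associated quantities $A^*$ and $R^*$. Then
\begin{equation}\label{eq:first}
A-4\langle M,R\rangle\le A^*-4\langle M,R^*\rangle,
\end{equation}
and equality implies $R^*=R$.
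\end{lemma}

\begin{proof}
Replacing $\pi$ by $(1-t)\pi+t\pi^*$ changes $D$ by
$t\,(A^*-A-4\langle M,R^*-R\rangle)-2t^2Q(R^*-R)$, which must be non-negative for small $t>0$.
\end{proof}

We will apply it to plans which only differ from $\pi$ on some coordinates. For a non-empty set $\Lambda\subset\{1,\dots,n\}$, write
\[
\bL=\Lambda\cup\{n+1,\dots,m\},\qquad\Gamma=\{1,\dots,n\}\setminus\Lambda.
\]
A \emph{$\Lambda$-modification} of $\pi$ is a plan under which $(Z_\Gamma,q_S(Z),W_\Gamma,q_T(W))$ has the same law as under $\pi$. A similar fibration, by the norm and some coordinates, is used in \cite{DLV}. For $i\in\Lambda$, set $\tilde c_i=c_i/\max_\Lambda c$ if this maximum is positive, and $\tilde c_i=1$ otherwise. A $\Lambda$-modification changes neither $A$ nor the $R_{ii}$ with $i\in\Gamma$. Hence, if $\pi$ is a local minimizer,
\begin{equation}\label{eq:modif}
\sum_{i\in\Lambda}\tilde c_iR^*_{ii}\le\sum_{i\in\Lambda}\tilde c_iR_{ii}\qquad\text{for every $\Lambda$-modification $\pi^*$.}
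\end{equation}
When $c$ vanishes on $\Lambda$, this follows from the equality case of Lemma \ref{lem:mix}. The point of \eqref{eq:modif} is that it loses nothing when the $c_i$ are very small.

\section{Study of the local minimizers}\label{sec:3}

Our first result holds in all dimensions and for all spectra.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that, for any two Gaussian measures whose covariance matrices have stable rank at least $r$, every local minimizer $\pi$ of \eqref{eq:GW} satisfies
\[
LGW_2\le\sqrt{J(\pi)}\le LGW_2+C\,r^{-1/4}\sqrt{\F{\Sigma_0}\F{\Sigma_1}}.
\]
\end{theorem}

The proof rests on three lemmas, proved in Section \ref{sec:app}. In each of them $\pi$ is a local minimizer. The first says that $\pi$ matches the norms, and is nearly linear in the directions where $c_i$ is large.

\begin{lemma}\label{lem:norms}
We have $A+4\sum_ic_id_i\le C\eps^2D$.
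\end{lemma}

The second says that the matrices \eqref{eq:G} are nearly aligned with $S$ and $T$.

\begin{lemma}\label{lem:axes}
There is a symmetric matrix $\tilde G$ commuting with $S$ such that $\F{\tilde G-G}\le C\eps^2\sqrt D$. Moreover
\begin{equation}\label{eq:axes}
D\le2-2\langle\alpha,\lambda(G)\rangle+C\eps D.
\end{equation}
The same statements hold with $(T,\beta,G')$ in place of $(S,\alpha,G)$.
\end{lemma}

These two lemmas do not exclude $R=0$. The third one limits the set of unmatched coordinates. Let $w_i=|Se_i|^2$ and $w'_i=|Te_i|^2$. Each family has sum $1$, and we write $w(\bL)$ and $w'(\Lambda)$ for the partial sums.

\begin{lemma}\label{lem:fiber}
If $w(\bL)\ge10\eps^2$ and $w'(\Lambda)\ge10\eps^2$, there exists $i\in\Lambda$ such that
\[
d_i\le C\left(\frac{w_i}{w(\bL)}+\frac{w'_i}{w'(\Lambda)}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
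Let $\ell=(1-\F G^2)^{1/2}$ and $\ell'=(1-\F{G'}^2)^{1/2}$. Since $0\le\lambda_i(G)\le\beta_i$, we have $|\beta-\lambda(G)|\le\ell$. Also $2-2\langle\alpha,\lambda(G)\rangle=|\alpha-\lambda(G)|^2+\ell^2$. Thus \eqref{eq:axes} gives
\begin{equation}\label{eq:key}
D\le(\theta+\ell)^2+\ell^2+C\eps D,
\end{equation}
and the same holds with $\ell'$.

Let $N=I_n-R^TR$, the covariance of the regression residual $W-R^TZ$. Then
\[
\F G^2=1-2\tr(T^2N)+\tr(TNTN)\ge1-2\tr(T^2N).
\]
Since $R^TZ$ is the best linear predictor of $W$, we get the first of the following bounds. The second is symmetric:
\begin{equation}\label{eq:ell}
\ell^2\le2\,\E|T(W-E^TZ)|^2,\qquad\ell'^2\le2\,\E|S(Z-EW)|^2.
\end{equation}

Now take $\Lambda=\{i\le n: d_i>(w_i+w'_i)/\eps\}$. If $w(\bL)$ and $w'(\Lambda)$ both exceeded a large enough multiple of $\eps$, Lemma \ref{lem:fiber} would contradict the definition of $\Lambda$. Hence
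\[
\min\big(w(\bL),w'(\Lambda)\big)\le C\eps,
\]
which is also true if $\Lambda$ is empty. On the other coordinates, $\E|Z_\Gamma-W_\Gamma|^2=2\sum_\Gamma d_i\le4/\eps$. Treating the two groups of coordinates separately,
\[
\|T(W-E^TZ)\|_2\le2\sqrt\eps+2\sqrt{w'(\Lambda)},\qquad
\|S(Z-EW)\|_2\le2\sqrt\eps+2\sqrt{w(\bL)}.
\]
So $\min(\ell,\ell')\le C\sqrt\eps$. As $D\le6$, inequality \eqref{eq:key} yields $\sqrt D\le\theta+C\sqrt\eps$, and we conclude with \eqref{eq:normal}.
\end{proof}

\paragraph{Link with the inner product cost}
For centered measures, replacing squared distances by inner products amounts to removing the term $A$. This problem is solved in \cite{DDS}, and its local minimizers are global in every dimension. Indeed, Lemma \ref{lem:mix} applied to the plan $W=E^TZ$ gives $R=E$. Rotating $Z$ then shows, as in \cite{brockett}, that $S$ and $\bar T$ commute and have similarly ordered eigenvalues, so that $B=\theta^2$. The three lemmas above are what is needed to carry out this argument in the presence of $A$.

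\section{Case of well-conditioned covariance matrices}\label{sec:4}

The error in Theorem \ref{thm:general} is additive, so it says little when the two measures are almost isometric. For bounded condition numbers we obtain a relative error.

\begin{theorem}\label{thm:cond}
For every $\kappa\ge1$ there exist $C$ and $n_0$ with the following property. If $\Sigma_0$ and $\Sigma_1$ have condition number at most $\kappa$ and $m\ge n\ge n_0$, then every local minimizer $\pi$ of \eqref{eq:GW} satisfies
\[
0\le J(\pi)-LGW_2^2\le\frac C{\sqrt n}\big(GGW_2^2-LGW_2^2\big).
\]
In particular $J(\pi)\le(1+C/\sqrt n)\,GW_2^2$. Moreover, there is an $n\times m$ matrix $U$ with $UU^T=I_n$ such that
\begin{equation}\label{eq:linear}
\E_\pi\big|\Sigma_1^{-1/2}(Y-m_1)-U\Sigma_0^{-1/2}(X-m_0)\big|^2\le C\sqrt{m/n}\;\theta^2.
\end{equation}
\end{theorem}

When $\theta$ is very small, a single unmatched direction would already violate this statement. The following lemma, proved in Section \ref{sec:proofdefect}, rules this out.

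\begin{lemma}\label{lem:defect}
If both condition numbers are at most $\kappa$, every local minimizer satisfies
\[
\tau:=\sum_{i\le n}d_i\le C\sqrt{m/n}\;D.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
We have $\alpha_i\le\kappa/\sqrt m$ and $\beta_i\le\kappa/\sqrt n$. Thus $\eps\le\kappa/\sqrt n$ and $\langle\alpha,\beta\rangle\le\kappa\sqrt{n/m}$, so that
\begin{equation}\label{eq:ratio}
m>4\kappa^2n\quad\Longrightarrow\quad D\ge\theta^2>1.
\end{equation}
By \eqref{eq:ell} and Lemma \ref{lem:defect}, $\ell^2\le4\eps^2\tau\le Cn^{-1}\sqrt{m/n}\,D$.

If $m\le4\kappa^2n$, then \eqref{eq:key} and $\theta\le\sqrt D$ give $D\le\theta^2+CD/\sqrt n$. Otherwise, since $\beta-\lambda(G)$ has at most $n$ non-zero entries,
\[
2-2\langle\alpha,\lambda(G)\rangle=\theta^2+2\langle\alpha,\beta-\lambda(G)\rangle\le\theta^2+2\kappa\sqrt{n/m}\;\ell\le\theta^2+C\sqrt{D/n},
\]
and \eqref{eq:axes} and \eqref{eq:ratio} lead to the same inequality. For $n\ge n_0$, it follows that $D\le(1+C/\sqrt n)\theta^2$. By \eqref{eq:normal}, this is the first claim. The second holds because $GGW_2^2-LGW_2^2\le LGW_2^2\le GW_2^2$. Finally, the left-hand side of \eqref{eq:linear} equals $2\tau$ for $U=O_1E^TO_0^T$.
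\end{proof}

\begin{coro}\label{coro:exact}
Let $\mu$ be a Gaussian measure on $\R^n$ whose covariance has condition number at most $\kappa$, with $n\ge n_0(\kappa)$. Let $\nu$ be the image of $\mu$ by a similarity. Then every local minimizer of \eqref{eq:GW} is a global minimizer, and is induced by a similarity.
\end{coro}

\begin{proof}
Here $\theta=0$, so $D=0$ and $\tau=0$. Hence $W=Z$ almost surely, and $S=T$ by \eqref{eq:B}. This means that $Y-m_1=\sqrt{s_1/s_0}\;O_1O_0^T(X-m_0)$.
\end{proof}

\section{Role of the assumptions}\label{sec:5}

\subsection{Stationary plans}
A plan is stationary if it satisfies \eqref{eq:first} for all $\pi^*$. This is the condition tested by the conditional gradient method, and it is not sufficient. Take $\mu=\nu=\mathcal N(0,\Sigma)$ and $Y=\pm X$, with an independent uniform sign. Then $A=0$ and $R=0$, so \eqref{eq:first} holds. Yet $J(\pi)=8\F\Sigma^2$, while $GW_2=0$.

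\subsection{Non-Gaussian measures}
Let $\mu=\nu$ be the law of $(\sqrt{\lambda_i}Z_i)_{i\le n}$, where $\lambda_i>0$ and $Z$ is uniform on $\{-1,1\}^n$. For a permutation $\sigma$, consider the plan $W_i=Z_{\sigma(i)}$, whose cost is $4\sum_i(\lambda_i-\lambda_{\sigma(i)})^2$. The norms are constant, so the derivative of $J$ towards any other plan $\pi^*$ is
\[
16\sum_i\lambda_i\lambda_{\sigma(i)}\big(1-\E_{\pi^*}[Z_{\sigma(i)}W_i]\big)>0.
\]
Since $\Pi(\mu,\nu)$ is a polytope, each permutation gives a strict local minimizer. If half of the $\lambda_i$ equal $1$, the others equal $2$, and $\sigma$ exchanges the two halves, the cost is $4n$, although $GW_2=0$. Both theorems therefore fail for general measures with the same covariances.

\subsection{Degenerate measures}
A degenerate Gaussian measure is non-degenerate on its affine support. Restricting to the supports changes neither the plans, nor their cost, nor the stable ranks. So Theorem \ref{thm:general} holds for all non-zero covariance matrices. Theorem \ref{thm:cond} holds with the ranks in place of $m$ and $n$, and with condition numbers computed on the non-zero eigenvalues.

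\section{Conclusion}

Between Gaussian measures of large stable rank, all the local minima of the quadratic Gromov-Wasserstein problem have nearly the same cost, given by the lower bound of \cite{DDS}. For well-conditioned covariances in large dimension the error is relative, and it vanishes for similar measures. We have not proved that local minimizers are exactly global when the spectra are not proportional, and our bounds are not informative in small dimension. We do not claim that the rates are sharp. The convergence of a given algorithm to a local minimizer, and the case of empirical measures, are separate questions.

\section{Appendix: proofs of the lemmas}\label{sec:app}

\subsection{Flows preserving the Gaussian measure}

The Gaussian divergence of a vector field $\xi$ is $\delta\xi(z)=\langle z,\xi(z)\rangle-\operatorname{div}\xi(z)$. It is the adjoint of the gradient in $L^2(\gamma_N)$, and $\delta(f\xi)=f\,\delta\xi-\langle\xi,\nabla f\rangle$. Norms of functions of $z$ are taken with respect to $\gamma_N$. For a polynomial $P$ of degree at most $k$ with values in a Euclidean space, we will use the dimension-free bounds $\|P\|_p\le C_{k,p}\|P\|_2$ and $\|\nabla P\|_2\le\sqrt k\,\|P\|_2$ (see \cite{janson}). We also have $\|q_H\|_2\le\sqrt2\,\F H$.

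\begin{lemma}\label{lem:flow}
Let $\xi_t(z)$ be smooth in $(t,z)$, for $t$ in a compact interval containing $0$. Suppose that $\delta\xi_t=0$ and $\sup_t\|\xi_t\|_1<\infty$. If $Z_0\sim\gamma_N$, then the solution of $\dot Z_t=\xi_t(Z_t)$ exists almost surely on the whole interval, and $Z_t\sim\gamma_N$.
\end{lemma}

\begin{proof}
By Liouville's formula the local flow preserves $\gamma_N$. So the law of $Z_t$, restricted to the event that the solution exists at time $t$, is at most $\gamma_N$. The expected length of the maximal trajectory is therefore at most $\int\|\xi_t\|_1dt$, and there is almost surely no explosion. The law of $Z_t$ has mass $1$ and is at most $\gamma_N$, hence equal to it.
\end{proof}

For symmetric matrices $S$ and $H$, define
\[
\xi[S,H](z)=\tfrac12\big(q_S(z)\,Hz-q_H(z)\,Sz\big),\qquad\varphi[S,H]=q_S\,q_{SH}-q_H\,q_{S^2}.
\]
Since $\delta(Hz)=q_H$ and $\nabla q_S=2Sz$, we have $\delta\xi[S,H]=0$. If $\F S=1$, H\"older's inequality gives
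\begin{equation}\label{eq:sizes}
\|\xi[S,H]\|_2\le C\F H,\qquad\|\varphi[S,H]\|_2\le C\op S\F H.
\end{equation}
Let $S_t$ be a smooth path of symmetric matrices with $\F{S_t}=1$, and let $Z_t$ follow the field $\xi[S_t,\dot S_t]$. Using $\tr(S_t^2)=1$ and $\tr(S_t\dot S_t)=0$, we find
\begin{equation}\label{eq:transport}
\frac d{dt}\,q_{S_t}(Z_t)=q_{\dot S_t}(Z_t)+2\langle S_tZ_t,\dot Z_t\rangle=\varphi[S_t,\dot S_t](Z_t).
\end{equation}
So the flow almost preserves $q_{S_t}(Z_t)$ when $\op{S_t}$ is small. All the time derivatives of $Z_t$ and $q_{S_t}(Z_t)$ are polynomials in the Gaussian vector $Z_t$, which justifies the differentiations under expectations below.

\subsection{Proof of Lemma \ref{lem:norms}}

\begin{proof}
For $t\in[0,1]$, let $S_t$ be the matrix $(1-t)S+t\bar T$ divided by its Frobenius norm. This norm is at least $1/\sqrt2$, because $\langle S,\bar T\rangle\ge0$. Hence $\op{S_t}\le\sqrt2\,\eps$ and, by \eqref{eq:B},
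\[
\F{\dot S_t}\le\sqrt2\,\F{S-\bar T}\le\sqrt{2D}.
\]
Let $Z_t$ be the associated flow, and let $\pi^*$ be the law of $(Z_0,E^TZ_1)$. By \eqref{eq:sizes} and \eqref{eq:transport},
\[
\|Z_1-Z_0\|_2\le C\sqrt D,\qquad\|q_{\bar T}(Z_1)-q_S(Z_0)\|_2\le C\eps\sqrt D.
\]
The second bound says that $A^*\le C\eps^2D$. Since $c_i\le\op M\le\eps^2$, the first gives $\sum_ic_i(1-R^*_{ii})\le C\eps^2D$. Finally, \eqref{eq:first} reads $A+4\sum_ic_id_i\le A^*+4\sum_ic_i(1-R^*_{ii})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:axes}}

\begin{proof}
Let $\Delta=q_S(Z)-q_T(W)$. Lemma \ref{lem:norms} gives $\|\Delta\|_2\le C\eps\sqrt D$. Define the symmetric matrix $\tilde G$ by requiring, for all symmetric $H$,
\[
\langle\tilde G,H\rangle=\langle G,H\rangle-\tfrac12\E\big[\Delta\,\varphi[S,H](Z)\big]+2\,\E\big\langle\xi[S,H](Z),MW\big\rangle.
\]
The matrix $ME^T$ is diagonal, so $z\mapsto ME^Tz$ is a gradient and is orthogonal to $\xi[S,H]$. We may thus replace $MW$ by $M(W-E^TZ)$ in the last term. Moreover
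\[
\E|M(W-E^TZ)|^2=2\sum_ic_i^2d_i\le C\eps^4D.
\]
With \eqref{eq:sizes}, this proves $\F{\tilde G-G}\le C\eps^2\sqrt D$.

\emph{A corrected rotation.} Let $\Omega$ be antisymmetric, let $S_t=e^{t\Omega}Se^{-t\Omega}$, and let $Z_t$ be the associated flow started at $Z$. The laws of $(e^{-t\Omega}Z_t,W)$ form a continuous curve of plans through $\pi$. Along this curve, $D$ takes the value
\[
f(t)=\tfrac12\E\big(q_{S_t}(Z_t)-q_T(W)\big)^2+2-2\tr(S_tR_tTR_t^T),\qquad R_t=\E[Z_tW^T].
\]
Hence $f'(0)=0$ and $f''(0)\ge0$. Write $H=\dot S_0=\Omega S-S\Omega$, $H_2=\ddot S_0$, $\xi=\xi[S,H]$ and $\varphi=\varphi[S,H]$. We have $f'(0)=-2\langle\tilde G,H\rangle$. Since this vanishes for all $\Omega$, $\tilde G$ commutes with $S$.

At $t=0$, using $\xi[H,H]=0$ and \eqref{eq:transport},
\[
\ddot Z=\xi[S,H_2]+(\xi\cdot\nabla)\xi,\qquad\frac{d^2}{dt^2}q_{S_t}(Z_t)=\varphi[S,H_2]+\psi,
\]
where $\psi=q_Sq_{H^2}-q_Hq_{SH}+\langle\xi,\nabla\varphi\rangle$ and all functions are evaluated at $Z$. Therefore
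\[
f''(0)=-2\langle\tilde G,H_2\rangle+\E\varphi^2+\E[\Delta\psi]-8\tr(H\dot RTR^T)-4\,\E\langle(\xi\cdot\nabla)\xi,MW\rangle-4Q(\dot R).
\]
The bounds on polynomials give $\|\psi\|_2+\|(\xi\cdot\nabla)\xi\|_2\le C\F H^2$. Bessel's inequality gives $\F{\dot R}\le\|\xi\|_2\le C\F H$. We also have $\|\Delta\|_2\le C\eps$, $\|MW\|_2=\F M\le\eps$, $\op T\le\eps$ and $Q\ge0$. Thus
\begin{equation}\label{eq:second}
0\le f''(0)\le-2\langle\tilde G,H_2\rangle+C\eps\F H^2.
\end{equation}

\emph{Ordering of the eigenvalues.} Take a common orthonormal eigenbasis of $S$ and $\tilde G$, with eigenvalues $\alpha_i$ and $g_i$. If $\Omega$ generates the rotations of the plane of the $i$-th and $j$-th vectors, then $\F H^2=2(\alpha_i-\alpha_j)^2$ and $\langle\tilde G,H_2\rangle=-2(\alpha_i-\alpha_j)(g_i-g_j)$. By \eqref{eq:second}, there is a universal $C_1$ such that the sequences $(\alpha_i)$ and $(g_i+C_1\eps\alpha_i)$ are similarly ordered. The trace inequality then gives $\langle\tilde G+C_1\eps S,S^*-S\rangle\le0$ for every symmetric $S^*$ with spectrum $\alpha$. As $\langle S,S^*-S\rangle=-\frac12\F{S^*-S}^2$, we get
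\[
\langle G,S^*-S\rangle\le C\eps^2\sqrt D\,\F{S^*-S}+C\eps\F{S^*-S}^2.
\]
Choose $S^*$ such that $\langle G,S^*\rangle=\langle\alpha,\lambda(G)\rangle$. Then $\F{S^*-G}\le\F{S-G}\le\sqrt D$, because $B=\F{S-G}^2+1-\F G^2$. So $\F{S^*-S}\le2\sqrt D$, and
\[
B=2-2\langle S,G\rangle\le2-2\langle\alpha,\lambda(G)\rangle+C\eps D.
\]
Adding $A\le C\eps^2D$ proves \eqref{eq:axes}. The statements on $G'$ are obtained in the same way, by moving $W$ instead of $Z$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fiber}}

The idea is to let $Z$ and $W$ diffuse on the level sets of $q_S$ and $q_T$ with the same noise. Without the constraints, this is the synchronous coupling of two Ornstein-Uhlenbeck processes, which brings them closer. We only need an infinitesimal version, obtained by adding a momentum variable as in Hamiltonian Monte Carlo.

\begin{proof}
Write $\langle x,y\rangle_c=\sum_{i\in\Lambda}\tilde c_ix_iy_i$ and $|x|_c^2=\langle x,x\rangle_c$.

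\emph{A second-order inequality.} Let $\xi$ be a smooth compactly supported field on $\R^m$ with $\xi_\Gamma=0$ and $\langle\xi(z),Sz\rangle=0$. Let $\zeta$ be such a field on $\R^n$, with $T$ in place of $S$. Let $p\sim\gamma_1$ be independent of $(Z,W)$. The field $(z,p)\mapsto(p\,\xi(z),-\delta\xi(z))$ on $\R^{m+1}$ has zero Gaussian divergence, and its flow preserves $z_\Gamma$ and $q_S(z)$. We run it from $(Z,p)$, and we run the analogous flow of $\zeta$ from $(W,p)$. By Lemma \ref{lem:flow}, the resulting pairs $(Z_t,W_t)$ define $\Lambda$-modifications of $\pi$.

By \eqref{eq:modif}, the function $t\mapsto\E|Z_t-W_t|_c^2$ is minimal at $0$. At that time $\dot Z=p\,\xi$ and $\ddot Z=p^2(\xi\cdot\nabla)\xi-(\delta\xi)\xi$. All time derivatives are bounded by polynomials in the Gaussian momenta, so we may differentiate twice:
\begin{equation}\label{eq:sync}
\E|\xi(Z)-\zeta(W)|_c^2+\E\big\langle Z-W,\,b_\xi(Z)-b_\zeta(W)\big\rangle_c\ge0,\qquad(b_\xi)_i=-\delta(\xi_i\,\xi).
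\end{equation}

\emph{Choice of the fields.} Let
\[
\rho(z)=|P_\bL Sz|,\qquad\omega(z)=P_\bL Sz/\rho(z),\qquad V=P_\bL-\omega\omega^T.
\]
Define $\rho'$, $\omega'$ and $V'$ on $\R^n$ in the same way from $T$ and $\Lambda$. Since $w_i,w'_i\le\eps^2$, both $\bL$ and $\Lambda$ have at least $10$ elements. So the subspace $\{\rho=0\}$ has codimension at least $10$. There are therefore smooth cut-offs $0\le\chi\le1$, compactly supported outside this subspace, with $\chi\to1$ almost everywhere and $\|\nabla\chi\|_2\to0$. Let $\chi'$ be such cut-offs for $\rho'$.

For $u\in\bL$, apply \eqref{eq:sync} to $\xi=\chi Ve_u$, with $\zeta=\chi'V'e_u$ if $u\in\Lambda$ and $\zeta=0$ otherwise. Then sum over $u$. As $V$ is an orthogonal projection, the sum of the $(b_\xi)_i$ is $-\delta(\chi^2Ve_i)$. For $i\in\Lambda$ it converges in $L^2$ to $-z_i+h_i$, where $h_i=\delta(\omega_i\,\omega)$ is shown below to be square integrable. Define $h'_i$ likewise, and view $\R^n$ as a subspace of $\R^m$. In the limit,
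\begin{equation}\label{eq:sync2}
\E|Z-W|_c^2\le\sum_{i\in\Lambda}\tilde c_i\,\E\big|\omega_i\omega(Z)-\omega'_i\omega'(W)\big|^2+\E\big\langle Z-W,\,h(Z)-h'(W)\big\rangle_c.
\end{equation}

\emph{Estimates.} Put $\bar w=w(\bL)=\F{P_\bL S}^2$. The variable $\rho^2/\bar w$ has the law of $\sum_ja_jg_j^2$, where the $g_j$ are independent standard Gaussians, $\sum a_j=1$ and $0\le a_j\le\eps^2/\bar w\le1/10$. By concavity of the logarithm, $\E e^{-t\rho^2/\bar w}\le(1+t/5)^{-5}$. Hence
\[
\E(\rho^2/\bar w)^{-4}=\frac16\int_0^\infty t^3\,\E e^{-t\rho^2/\bar w}\,dt\le C.
\]
For $i\in\Lambda$, a direct computation gives
\[
\omega_i=\frac{(Sz)_i}\rho,\qquad h_i=\frac{\omega_i\big(q_{P_\bL S}+2\,\omega^TS\omega\big)-(S\omega)_i}\rho.
\]
Here $(Sz)_i$ is Gaussian with variance $w_i$, $|(S\omega)_i|\le\sqrt{w_i}$, $|\omega^TS\omega|\le\sqrt{\bar w}$ and $\|q_{P_\bL S}\|_8\le C\sqrt{\bar w}$. H\"older's inequality yields $\|\omega_i\|_2+\|h_i\|_2\le C\sqrt{w_i/\bar w}$. The same holds for $\omega'_i$ and $h'_i$, with $w'_i/w'(\Lambda)$. Set
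\[
x^2=\E|Z-W|_c^2=2\sum_{i\in\Lambda}\tilde c_id_i,\qquad y^2=\sum_{i\in\Lambda}\tilde c_i\left(\frac{w_i}{w(\bL)}+\frac{w'_i}{w'(\Lambda)}\right).
\]
Then \eqref{eq:sync2} gives $x^2\le Cy^2+Cxy$, so $x^2\le Cy^2$. The weights $\tilde c_i$ are non-negative and not all zero, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:defect}}\label{sec:proofdefect}

\begin{proof}
The eigenvalues of $\sqrt m\,S$ and of $\sqrt n\,T$ lie in $[1/\kappa,\kappa]$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $R$. The relation $M=SRT$ and Lemma \ref{lem:norms} give
\begin{equation}\label{eq:a}
\kappa^{-2}\sigma_i\le\sqrt{mn}\,c_i\le\kappa^2\sigma_i,\qquad\sum_ic_id_i\le CD/n.
\end{equation}
Since $R$ is a contraction,
\begin{equation}\label{eq:b}
|(R-E)e_i|^2\le2d_i,\qquad|(R-E)^Te_i|^2\le2d_i\qquad(i\le n).
\end{equation}
If $\Lambda$ has $k$ elements, then $w'(\Lambda)\ge k/(\kappa^2n)$ and $w(\bL)\ge(k+m-n)/(\kappa^2m)\ge k/(\kappa^2n)$. On the other hand $w_i,w'_i\le\eps^2\le\kappa^2/n$. Applying Lemma \ref{lem:fiber} to the indices of the $k$ largest defects when $k\ge10\kappa^4$, and using $d_i\le2$ otherwise, we see that
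\begin{equation}\label{eq:c}
\text{the $k$-th largest defect is at most $C/k$.}
\end{equation}
In particular, at most $k_0=k_0(\kappa)$ indices satisfy $R_{ii}\le1/2$.

Let $\eta\in(0,1)$ be a small number, to be fixed in terms of $\kappa$. The constants $C$ below do not depend on $\eta$.

\medskip\noindent\emph{First case: $D\ge\eta^3$.} By Mirsky's inequality for singular values and \eqref{eq:b}, $\sum_i(1-\sigma_i)^2\le\F{R-E}^2\le2\tau$. So at most $8\tau$ indices satisfy $\sigma_i<1/2$. We bound their defects with \eqref{eq:c}, and the other defects with \eqref{eq:a}:
\[
\tau\le C\log(2+8\tau)+C\sqrt{m/n}\,D.
\]
Since $D\le6$, this implies $\tau\le C\sqrt{m/n}\le C\eta^{-3}\sqrt{m/n}\,D$.

\medskip\noindent\emph{Second case: $D<\eta^3$.} By \eqref{eq:ratio}, $m\le4\kappa^2n$. Let $\Lambda=\{i:c_i\le\eta/n\}$. If $\Lambda$ is empty, \eqref{eq:a} gives $\tau\le CD/\eta$, and we are done. We suppose that $\Lambda$ has $k\ge1$ elements, and reach a contradiction in three steps.

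\emph{Step 1: the coordinates in $\Lambda$ are few and unmatched.} By \eqref{eq:a}, $\sum_\Gamma d_i\le C\eta^2$. Let $E_0=EP_\Gamma$ and $R_0=P_\bL RP_\Lambda$. By \eqref{eq:b}, $\F{R-E_0-R_0}\le C\eta$. The matrix $E_0+R_0$ is block diagonal, with an identity block of size $n-k$, so its singular value of index $n-k+1$ is $\op{R_0}$. Therefore
\[
\op{R_0}\le\sigma_{n-k+1}+C\eta\le C\eta.
\]
For small $\eta$, it follows that
\begin{equation}\label{eq:d}
k\le k_0,\qquad\F{R-E_0}\le C\eta,\qquad\sum_{i\in\Lambda}\tilde c_iR_{ii}\le C\eta.
\end{equation}

\emph{Step 2: these coordinates carry approximate symmetries.} Let $G_0=E_0TE_0^T$, whose only non-zero block is $T_{\Gamma\Gamma}$. By \eqref{eq:d} and Lemma \ref{lem:axes}, $\F{\tilde G-G_0}\le C\eta/\sqrt n$. Since $\tilde G$ commutes with $S$, we get $\F{SG_0-G_0S}\le C\eta/n$. The $(\bL,\Gamma)$ block of this commutator is $S_{\bL\Gamma}T_{\Gamma\Gamma}$. Hence
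\[
L:=S_{\bL\bL}^{-1}S_{\bL\Gamma}\qquad\text{satisfies}\qquad\F L\le C\eta.
\]
Let $\mathcal O$ be the group of sign changes in a fixed orthonormal eigenbasis of $S_{\bL\bL}$. For $O\in\mathcal O$, let $\Phi_O$ be the map which fixes $z_\Gamma$ and sends $z_\bL$ to $O(z_\bL+Lz_\Gamma)-Lz_\Gamma$. Completing the square shows that $\Phi_O$ preserves $q_S$. Given $Z_\Gamma$, the vector $\Phi_O(Z)_\bL$ is Gaussian with identity covariance and mean $(O-I)LZ_\Gamma$. So the law of $\Phi_O(Z)$ is within $C\eta$ of $\gamma_m$ in total variation.

These two laws give the same distribution to $(z_\Gamma,q_S(z))$. We couple their conditional laws given this variable maximally. This produces, from $Z$ and fresh randomness, a vector $Z^O\sim\gamma_m$ such that
\[
Z^O_\Gamma=Z_\Gamma,\qquad q_S(Z^O)=q_S(Z),\qquad\mathbb P\big(Z^O\ne\Phi_O(Z)\big)\le C\eta.
\]
Both $Z^O_i$ and $(OZ_\bL)_i$ are standard Gaussian, so H\"older's inequality gives
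\begin{equation}\label{eq:e}
\|Z^O_i-(OZ_\bL)_i\|_2\le C\eta^{1/4}\qquad(i\in\bL).
\end{equation}
The same argument applies to $W$, using $G'$. It provides vectors $W^{O'}$, indexed by the group $\mathcal O'$ of sign changes in an orthonormal eigenbasis $v_1,\dots,v_k$ of $T_{\Lambda\Lambda}$.

\emph{Step 3: correlating the signs.} Let $\tilde M$ be the $\bL\times\Lambda$ matrix with diagonal entries $\tilde c_i$ and zeros elsewhere. As $\F{\tilde M}\ge1$, we may suppose that $|\tilde Mv_1|\ge1/\sqrt{k_0}$. Draw $O$ uniformly in $\mathcal O$, independently of $(Z,W)$. Let $O'\in\mathcal O'$ multiply $v_1$ by the sign of
\[
\langle OZ_\bL,\tilde Mv_1\rangle\,\langle W_\Lambda,v_1\rangle,
\]
and $v_2,\dots,v_k$ by independent uniform signs. The first sign is reversed when $O$ is replaced by $-O$. So $O'$ is also uniform and independent of $(Z,W)$. Consequently, the law $\pi^*$ of $(Z^O,W^{O'})$ has the right marginals and is a $\Lambda$-modification of $\pi$.

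Two standard Gaussian variables, however they are coupled, both exceed $1/4$ in absolute value with probability at least $1/2$. Thus
\[
\E\langle OZ_\bL,\tilde MO'W_\Lambda\rangle=\E\big|\langle OZ_\bL,\tilde Mv_1\rangle\langle W_\Lambda,v_1\rangle\big|\ge\frac1{32\sqrt{k_0}}.
\]
By \eqref{eq:e} and its analogue for $W$, and since $k\le k_0$,
\[
\sum_{i\in\Lambda}\tilde c_iR^*_{ii}\ge\frac1{32\sqrt{k_0}}-C\eta^{1/4}.
\]
If $\eta$ is small enough in terms of $\kappa$, this contradicts \eqref{eq:modif} and \eqref{eq:d}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{baldi}
P. Baldi and K. Hornik.
Neural networks and principal component analysis: learning from examples without local minima.
\emph{Neural Networks}, 2:53--58, 1989.

\bibitem{breitung}
J. Breitung, T. Gervens, and J. P\"orzgen.
Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein.
arXiv:2610.16926, 2026.

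\bibitem{brockett}
R. W. Brockett.
Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems.
\emph{Linear Algebra and its Applications}, 146:79--91, 1991.

\bibitem{DDS}
J. Delon, A. Desolneux, and A. Salmona.
Gromov-Wasserstein distances between Gaussian distributions.
\emph{Journal of Applied Probability}, 59(4), 2022. arXiv:2104.07970.

\bibitem{DLV}
T. Dumont, T. Lacombe, and F.-X. Vialard.
On the existence of Monge maps for the Gromov-Wasserstein problem.
\emph{Foundations of Computational Mathematics}, 25, 2025.

\bibitem{HSY}
Q. Huang, L. Sun, and J. Yang.
Monge maps for the Gromov-Wasserstein problem with a focus on elliptical marginals.
arXiv:2612.32627, 2026.

\bibitem{janson}
S. Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem{memoli}
F. M\'emoli.
Gromov-Wasserstein distances and the metric approach to object matching.
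\emph{Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem{peyre}
G. Peyr\'e, M. Cuturi, and J. Solomon.
Gromov-Wasserstein averaging of kernel and distance matrices.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem{rioux}
G. Rioux, Z. Goldfeld, and K. Kato.
Entropic Gromov-Wasserstein distances: stability and algorithms.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem{ryner}
M. Ryner, J. Kronqvist, and J. Karlsson.
Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{soh}
Y. S. Soh.
A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem.
arXiv:2611.00479, 2026.

\bibitem{vayer}
T. Vayer.
A contribution to optimal transport on incomparable spaces.
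PhD thesis, arXiv:2011.04447, 2020.

\end{thebibliography}

\end{document}
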